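\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\begin{document}

\title{Massive Digital Over-the-Air Computation with Biased Detectors:
A Sharp Threshold and Optimal Rates for Federated Edge Learning}
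\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massive digital over-the-air computation (MD-AirComp) aggregates model updates by estimating how many of $K$ devices sent each of $N$ codewords. Its known guarantee for federated edge learning is a rate $\cO(1/\sqrt T)$ in $T$ rounds. The leading constant grows with the detection error and with a uniform bound on the gradients, and the guarantee can fail when the detector is biased. This paper proposes a dithered scheme for the same uplink. It tolerates an unknown detector whose bias is an arbitrary function of the codeword counts and of the past. We prove that convergence can be guaranteed if and only if the mean square error $\nu$ of the detector is below $K^2(1-1/N)$, the error of a blind guess. Below this threshold the scheme attains the leading term of error-free training, without bounded gradients or bounded heterogeneity. After a start-up phase, the detection error enters only terms of order $T^{-3/5}$ and $T^{-1}$. A lower bound for all randomized schemes shows that all three terms are optimal in high dimension when $N$ is fixed and $K\log^2K\le\nu\le K^2/32$.
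\end{abstract}

\section{Introduction}
Edge devices now collect much of the data on which learning models are trained. In federated edge learning (FEEL) the data stay on the devices, and a base station (BS) trains a model by repeatedly averaging their updates. With many devices and a large model, the uplink limits the speed of training. Over-the-air computation (AirComp) relieves it by letting all devices transmit together, at the price of an inexact average. We ask how inexact the receiver may be, and how many training rounds its errors must cost.

\subsection{Related Work}
Qiao, Gao, Boloursaz Mashhadi and G\"und\"uz \cite{MD} introduced MD-AirComp. Each device quantizes its update block by block and sends a shared codeword for each index. A detector based on approximate message passing estimates the codeword counts. Theorem~1 of \cite{MD} assumes full participation, $\Lb$-smooth losses, stochastic gradients bounded by $G$, bounded variance, bounded heterogeneity, two conditions on the quantizer, and a detection mean square error (MSE) $\nu=N\sigma_n^2$. It states that
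\begin{equation}\label{eq:old}
\min_{t\in[T]}\EE\|\nabla f(\wb^t)\|^2\le4\left[\frac{\Delta_0}{\eta\eta_lT_lT}+\Xi+\frac{\eta\eta_lT_l\Lb C_0G^2N\nu}{K^2}\right].
\end{equation}
Here $\Delta_0$ is the initial gap, $\eta,\eta_l$ are learning rates, $T_l$ is the number of local steps, $C_0\ge2$ depends on the quantizer, and $\Xi$ collects variance and heterogeneity terms. For all learning rates, the right side exceeds $(G/K)\sqrt{N\nu\Lb\Delta_0/T}$, even with exact gradients. The proof also omits the inner product between the gradient and the aggregation error. This step is justified for unbiased detectors, but detectors that exploit sparsity are generally biased. Later versions of the scheme use LASSO detection \cite{MDplus} or learned codes \cite{Learned}.

Recent nonconvex analyses of other AirComp schemes also give $1/\sqrt T$ rates with a receiver noise term \cite{NCAir,Xiang}. Unbiased aggregation is a standard design goal \cite{Dahl}, and a device-dependent bias leaves an error floor in \cite{Abrar}. Zhang and Mou \cite{ZhangMou} remove the bias of a quantized channel using its known law. Noise injection reduces the bias of the median in \cite{Median}. When aggregation is exact, error feedback with momentum allows biased compression under arbitrary heterogeneity \cite{EF21M,SCAFCOM}. These methods keep a server state equal to the average of the device states, and detection errors break that equality.

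On the converse side, \cite{JMT,Jha} treat convex optimization over Gaussian channels. The nonconvex lower bounds of \cite{Carmon,Arjevani} do not involve communication, and those of \cite{Huang} concern compressors on noiseless links.

\subsection{Contributions}
We propose dithered MD-AirComp (DMD-AirComp). It keeps the number of uplink blocks, the modulation codebook, the detector and the local computation budget of \cite{MD}. It changes how the indices are chosen and how the model is updated. Our results are as follows.
\begin{itemize}
\item {\bf Aggregation through an unknown biased detector:} A randomized transmission cancels the offset caused by the detector exactly, leaving only an unknown positive gain. This works whenever $\nu<K^2(1-1/N)$, and no scheme can guarantee convergence otherwise.
\item {\bf A faster rate without gradient or heterogeneity bounds:} The leading term of our rate is $\sqrt{\Lb\Delta_0\sigma_l^2/(KT_lT)}$ times an absolute constant, where $\sigma_l^2$ is the gradient variance. With exact gradients the rate is $\cO(1/T)$ at every admissible $\nu$.
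\item {\bf A matching lower bound:} The two remaining terms, of orders $T^{-3/5}$ and $T^{-1}$, are unavoidable in the range of Corollary~\ref{cor:opt}. To our knowledge, this three-term characterization is new even for unbiased Gaussian detection errors.
\end{itemize}

Several tools are borrowed. Normalized steps with a binary tree of gradient differences were used for private optimization by Arora et al.\ \cite{Arora}, following \cite{Spider}; tree aggregation appears earlier in \cite{Dwork}. Kashin's representation \cite{LV} was applied to inexact averages in \cite{FGV}, and bitwise aggregation appears in \cite{CM}. Sampling from a signed mixture is familiar from quantum error mitigation \cite{Temme}. Our converse builds on the rotated chains of \cite{Carmon}, the Bernoulli oracle of \cite{Arjevani} and the odd--even splitting of \cite{AS}. Gated chains are used for other oracle models in \cite{Xia,ZhangLB}.

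\textit{Notation}: Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $[K]=\{1,\dots,K\}$. We write $\rms{\zb}=(\EE\|\zb\|^2)^{1/2}$ and $(x)_+=\max\{x,0\}$. The map $\clip_R$ projects onto the ball of radius $R$ about the origin. Logarithms are natural unless a base is shown. The symbols $c$, $C$, $\lesssim$ and $\cO$ involve absolute constants only, except in informal statements of a rate in $T$.

\section{System Model}
A BS and $K\ge2$ devices seek a stationary point of
\begin{equation}
f(\wb)=\frac1K\sum_{k=1}^KF_k(\wb),\qquad\wb\in\RR^W.
\end{equation}
As in \cite[Theorem~1]{MD}, all devices take part in every round. The uplink offers $D=W/Q$ blocks per round, where $Q$ and $D$ are integers, and a shared codebook of $N\ge2$ sequences. A round has four steps.
\begin{enumerate}
\item The BS broadcasts a message without error.
\item Each device computes at most $T_l$ stochastic gradients of its own loss, at points of its choice.
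\item Each device sends one codeword in each block $d\in[D]$. The count vector $\xb_d\in\RR^N$ records how many devices sent each codeword.
\item The detector gives the BS estimates $\widehat\xb_1,\dots,\widehat\xb_D\in\RR^N$.
\end{enumerate}
A \emph{scheme} is any randomized procedure of this form in which the BS outputs a model $\widehat\wb$ after $T$ rounds. Let $\cF_t$ denote everything that happened before round $t$.

\begin{assumption}[Unsourced Detection]\label{as:det}
There are $\cF_t$-measurable maps $\phi_{t,d}$ with $\|\phi_{t,d}(\xb_1,\dots,\xb_D)-\xb_d\|^2\le\nu$ for all count vectors, such that, conditionally on $\cF_t$ and on steps 1--3 of round $t$,
\begin{equation}\label{eq:det}
\EE[\widehat\xb_d]=\phi_{t,d}(\xb_1,\dots,\xb_D),\qquad\EE\|\widehat\xb_d-\xb_d\|^2\le\nu.
\end{equation}
The scheme knows $\nu$ but not the maps $\phi_{t,d}$.
\end{assumption}

The MSE bound is the conditional form of Assumption~5 of \cite{MD}. Our scheme needs it only when every block has at most two nonzero counts. The condition on the mean says that the current round affects the bias only through the counts. It holds for every detector that works on the pre-equalized antenna of \cite{MD}, whose signal is a linear image of $\xb_d$ plus independent noise. It also holds for multi-antenna detectors run block by block, if the fading is i.i.d.\ over devices and rounds.

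Some condition of this kind is necessary. A detector that replaces the codeword of device~1 by a fixed one has squared error at most $2$, and it hides $F_1$ from every scheme.

\begin{remark}\label{rem:stall}
An arbitrarily small bias can stall the original scheme. Take $K=3$, $N=2$, $W=Q=T_l=1$, exact gradients, $f(w)=\log\cosh w$, $F_1=F_2=f+w$ and $F_3=f-2w$. Let the quantization codebook consist of the two distinct local updates at $w^0$. Quantization is then exact and $\xb=(2,1)$. For $0<\beta<1$, the detector $\widehat\xb=\xb+\beta(1,-1)$ has MSE $2\beta^2$ and gives the aggregated update $-\eta_l(f'(w^0)+\beta)$. If $\tanh w^0=-\beta$, the model never moves, and $|f'(w^t)|^2=\beta^2$ for all $t$ and all learning rates.
\end{remark}

We put $\nu_*=K^2(1-1/N)$. For $\nu<\nu_*$ we put $\delta=1-\sqrt{\nu/\nu_*}$ and define the effective noise level
\begin{equation}\label{eq:V}
V=\begin{cases}K+\nu,&\nu\le K^2/32,\\ K^4/\delta^2,&K^2/32<\nu<\nu_*.\end{cases}
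\end{equation}
In both cases $V\ge K$.

\section{The Proposed DMD-AirComp Scheme}
The scheme makes $S$ model updates, each spread over several rounds. All of these rounds count towards $T$. Here $S$ is a power of two, and the other parameters are an accuracy $r>0$ and a number $\rho\in[1,K]$. The scheme calls a routine $\mathsf{Agg}(R,\alpha)$, constructed in Section~\ref{sec:agg}. When the devices hold vectors of norm at most $R$, this routine gives the BS their average with root mean square (RMS) error at most $\alpha$.

\subsection{Transmitter Design}
For $1\le s<S$, the \emph{level} $j(s)$ is the largest $j$ such that $2^j$ divides $s$, and the \emph{parent} of $s$ is $s'=s-2^{j(s)}$. We set $j(0)=\log_2S$. A parent always has a higher level than its child.

At step $s$, with $j=j(s)$, device $k$ forms the average $\vb_k^s$ of
\begin{equation}\label{eq:batch}
B_j=\max\left\{1,\left\lceil2^{j/2}\sigma_l^2/(\rho r^2)\right\rceil\right\}
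\end{equation}
stochastic gradients at $\wb^s$. This takes $\lceil B_j/T_l\rceil$ rounds, whose uplink is ignored. The device then prepares
\begin{equation}\label{eq:z}
\zb_k^0=\clip_{G_0+\rho r}(\vb_k^0),\qquad\zb_k^s=\clip_{(2^j+2\rho)r}(\vb_k^s-\vb_k^{s'})\quad(s\ge1),
\end{equation}
where $G_0$ bounds the local gradients at the initial point $\wb^0$.

\subsection{Receiver Design}
The BS adds the estimated average of the $\zb_k^s$ to its gradient estimate at the parent, and takes a step of fixed length. At level $j$ it requests the accuracy $\omega_jr$, where
\begin{equation}
\omega_j=2^{-j/4}+2^{-|j-\log_2K|/4}.
\end{equation}
These weights are summable, so errors do not build up during training. They peak at the two most expensive levels. Level $0$ is the most frequent, and near level $\log_2K$ the BS starts to need exact counts. Algorithm~\ref{alg:main} summarizes the scheme.

\begin{algorithm}[ht]
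\caption{DMD-AirComp}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$s=0,\dots,S-1$}
\STATE The BS broadcasts $\wb^s$. The devices compute $\vb_k^s$ and $\zb_k^s$.
\STATE If $s=0$, set $\gb^0=\mathsf{Agg}(G_0+\rho r,\,r)$. Otherwise set $\gb^s=\gb^{s'}+\mathsf{Agg}((2^{j(s)}+2\rho)r,\,\omega_{j(s)}r)$.
\STATE Set $\wb^{s+1}=\wb^s-(r/\Lb)\,\gb^s/\|\gb^s\|$, with no move if $\gb^s=\mathbf0$.
\ENDFOR
\STATE Draw $\hat s$ uniformly from the $S/2$ indices with the smallest $\|\gb^s\|$. Output $\widehat\wb=\wb^{\hat s}$.
\end{algorithmic}
\end{algorithm}

\section{Proposed Bias-Cancelling Aggregation Algorithm}\label{sec:agg}
\subsection{Problem Formulation}
We first consider counting. Device $k$ holds a bit $b_k$, the BS wants $n=\sum_kb_k$, and its current guess is $m\in[0,K]$. Repeating a transmission would reduce the variance of the detector but not its bias. We therefore seek a statistic whose mean has the sign of $n-m$ for every admissible detector.

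\subsection{Dithered Probes}
A \emph{probe} occupies one block. The BS broadcasts two indices $i_1,i_2\in[N]$ and a random pair $(a_0,a_1)\in[0,1]^2$. Device $k$ sends codeword $i_1$ with probability $a_{b_k}$, and codeword $i_2$ otherwise. The devices use independent coins, and all draws are fresh and independent across blocks. Every device follows the same rule, so no identities are needed.

\subsubsection{The case $\nu\le K^2/32$}
The BS takes $(i_1,i_2)=(1,2)$, draws $\theta$ uniformly from $[0,1]$, and independently picks one column of the following table.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$(a_0,a_1)$&$(0,\theta)$&$(\theta,1)$&$(\theta,\theta)$&$(0,1)$\\\hline
$(2K+4)\times$ probability&$m+1$&$K-m+1$&$K+1$&$1$\\\hline
sign $\varsigma$&$+1$&$+1$&$-1$&$-1$\\\hline
\end{tabular}
\end{center}
It then computes
\begin{equation}\label{eq:Z1}
Y=\frac{K+[\widehat\xb]_1-[\widehat\xb]_2}{2},\qquad\mu=a_1m+a_0(K-m),\qquad Z=\frac{4(K+2)}{K}\,\varsigma\,(Y-\mu).
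\end{equation}

\subsubsection{The case $K^2/32<\nu<\nu_*$}
Appendix~\ref{app:probe} shows that there are signed measures $\lambda_0,\lambda_1$ on $[0,1]^2$, each of total variation at most $\pi K$, such that
\begin{equation}\label{eq:lambda}
\int P\,d\lambda_b=\int_0^1\frac{\partial P}{\partial a_b}(a,a)\,da,\qquad b\in\{0,1\},
\end{equation}
for all polynomials $P(a_0,a_1)$ of degree at most $K$ in each variable. Let $\lambda=(K-m)\lambda_1-m\lambda_0$, with total variation $\|\lambda\|$. The BS draws $(a_0,a_1)$ from $|\lambda|/\|\lambda\|$ and lets $\varsigma$ be the sign of $\lambda$ at that point. It draws $i_1,i_2$ independently and uniformly, and computes
\begin{equation}\label{eq:Z2}
Y=[\widehat\xb]_{i_1}-[\widehat\xb]_{i_2},\qquad Z=\frac{\|\lambda\|}{K\delta}\,\varsigma\,Y.
\end{equation}

\begin{prop}\label{prop:probe}
Let Assumption~\ref{as:det} hold with $\nu<\nu_*$. Suppose that every block of round $t$ carries a probe whose bits and guess are determined by $\cF_t$. Then each probe satisfies, for some $\cF_t$-measurable $\gamma\ge1/2$,
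\begin{equation}\label{eq:probe}
\EE[Z\mid\cF_t]=\gamma\,(n-m),\qquad\EE[Z^2\mid\cF_t]\le128\left((n-m)^2+V\right).
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{app:probe}.\end{proof}

\subsection{Count Estimation}
The BS refines its guess by a Robbins--Monro iteration \cite{RM}. Starting from $m=0$ and $u=K^2$, it repeats
\begin{equation}\label{eq:RM}
\beta=\frac{u}{256(u+V)},\qquad m\leftarrow\min\{K,(m+\beta Z)_+\},\qquad u\leftarrow(1-\beta/2)u,
\end{equation}
with a new probe each time. For $1\le\alpha\le K$, the routine $\mathsf{Count}(\alpha)$ runs until $u\le\alpha^2$ and returns $m$. For $0<\alpha<1$, let $h\ge3$ be the least odd integer with $2^{1-h}\le\alpha^2$. The routine then makes $h$ consecutive runs, each until $u\le1/64$, and returns the integer nearest to the median of their results.

\subsection{Vector Aggregation and Its Cost}
We use Kashin's representation \cite{LV} in the following form. There is an absolute constant $C_{\rm K}\ge1$ such that, for every $W$, some $\mathbf A\in\RR^{W\times2W}$ with $\|\mathbf A\|\le1$ represents every $\zb\in\RR^W$ as $\mathbf{Aa}$ with $\|\mathbf a\|_\infty\le C_{\rm K}\|\zb\|/\sqrt{2W}$.

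In $\mathsf{Agg}(R,\alpha)$, each device computes such coefficients and maps the interval $[-C_{\rm K}R/\sqrt{2W},C_{\rm K}R/\sqrt{2W}]$ affinely onto $[0,1]$. Put $y=2C_{\rm K}R/\alpha$. The device keeps the first $I=\lceil\log_2(2y)\rceil$ binary digits of each coefficient, where $1=0.11\ldots$ in binary. For each coefficient and each $i\in[I]$, the BS estimates the sum of the $i$-th digits by $\mathsf{Count}(\alpha_i)$, with $\alpha_i=K2^{i/2}/(5y)$. It recombines the digits, divides by $K$, undoes the affine map and applies $\mathbf A$. The coefficients are handled $D$ at a time, one per block.

\begin{prop}\label{prop:agg}
Let Assumption~\ref{as:det} hold with $\nu<\nu_*$, and let $0<\alpha\le R$. Conditionally on the history at its start, $\mathsf{Agg}(R,\alpha)$ has RMS error at most $\alpha$. It uses a deterministic number $\cO(Q\psi(R/\alpha))$ of rounds, where
\begin{equation}\label{eq:psi}
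\psi(x)=\log^2(1+x)+V\log^2(1+x/K).
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{app:agg}.\end{proof}

\section{Convergence Analysis}
We make two assumptions on the learning problem. Their constants are known to the scheme.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_k$ is $\Lb$-Lipschitz. At the initial point, $f(\wb^0)-\inf f\le\Delta_0$ and $\max_k\|\nabla F_k(\wb^0)\|\le G_0$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
Each gradient query uses a fresh independent sample. A query of device $k$ at $\wb$ returns a vector with mean $\nabla F_k(\wb)$ and mean square deviation at most $\sigma_l^2$.
\end{assumption}

For a target accuracy $\epsilon>0$, define
\begin{equation}
S_\epsilon=\frac{\Lb\Delta_0}{\epsilon^2},\qquad\Sigma=\frac{\sigma_l^2}{KT_l\epsilon^2},\qquad\Gamma=\begin{cases}V/K+\log^2K,&\sigma_l>0,\\V/K,&\sigma_l=0.\end{cases}
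\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:det}--\ref{as:var} hold with $\nu<K^2(1-1/N)$, and let $\epsilon^2\le\Lb\Delta_0$. Take $r=\epsilon/130$, let $S$ be the least power of two with $S\ge\Lb\Delta_0/r^2$, and let $\rho$ be the point of $[1,K]$ nearest to $K(\Sigma/(QV))^{1/3}$. Then Algorithm~\ref{alg:main} achieves $\EE\|\nabla f(\widehat\wb)\|^2\le\epsilon^2$ in
\begin{equation}\label{eq:upper}
T\lesssim S_\epsilon\left[\Sigma+\Sigma^{2/3}(QV)^{1/3}+Q\Gamma\right]+QV\log^2\left(1+\frac{G_0}{\epsilon}\right)
\end{equation}
rounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
The bound has four terms. 1) The first is the cost of sampling, which remains with a perfect uplink. 2) The second arises when few devices have seen an informative sample, so that their signal is weak compared with the detection error. 3) The third is the cost of following the gradient as the model moves. For $\nu\le\min\{K,K^2/32\}$ it has the same order as for $\nu=0$. 4) The last is paid once, at the first step, and is the only place where the size of the local gradients appears.
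\end{remark}

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:det}--\ref{as:var} hold with $\nu<K^2(1-1/N)$. If $T\ge CQV\log^2(2+G_0^2T/(\Lb\Delta_0))$, then within $T$ rounds the BS can output $\widehat\wb$ with
\begin{equation}\label{eq:rate}
\EE\|\nabla f(\widehat\wb)\|^2\lesssim\sqrt{\frac{\Lb\Delta_0\sigma_l^2}{KT_lT}}+(QV)^{1/5}\left(\frac{\sigma_l^2}{KT_l}\right)^{2/5}\left(\frac{\Lb\Delta_0}{T}\right)^{3/5}+\frac{Q\Gamma\Lb\Delta_0}{T}.
\end{equation}
\end{corollary}
\begin{proof}
Let $\epsilon^2$ be a large constant times the right side. If $\epsilon^2>\Lb\Delta_0$, output $\wb^0$, for which smoothness gives $\|\nabla f(\wb^0)\|^2\le2\Lb\Delta_0$. Otherwise apply Theorem~\ref{thm:upper}. Each of its first three terms costs at most $T/4$ rounds. So does the last, because $\epsilon^2\ge\Lb\Delta_0/T$.
\end{proof}

The converse applies to every scheme, including those that use vector quantization, local model updates or device identities.

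\begin{theorem}\label{thm:lower}
(a) If $\nu\ge K^2(1-1/N)$, some detector satisfying Assumption~\ref{as:det} has the following property. For every scheme and every $T$, there is an instance with exact gradients and $G_0^2=2\Lb\Delta_0$ on which $\EE\|\nabla f(\widehat\wb)\|^2\ge2\Lb\Delta_0$.

(b) Let the detector add independent $\mathcal N(0,\sigma_n^2)$ noise to each count, so that $\nu=N\sigma_n^2>0$. Put $M=KT_lT+1$. Suppose that $S_\epsilon\ge CK$, $G_0\ge6K\epsilon$ and $W\ge C(M+S_\epsilon\log(S_\epsilon M))$. If a $T$-round scheme achieves $\EE\|\nabla f(\widehat\wb)\|^2\le\epsilon^2$ on all instances satisfying Assumptions~\ref{as:smooth} and~\ref{as:var}, then
\begin{equation}\label{eq:lower}
T\ge cS_\epsilon\left[\Sigma+\Sigma^{2/3}(Q\sigma_n^2)^{1/3}+\frac{Q\sigma_n^2}{K}+\frac{Q}{N\log K}\right].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

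\begin{corollary}\label{cor:opt}
Let $K\log^2K\le\nu\le K^2/32$, $G_0\ge6K\epsilon$ and $S_\epsilon\ge CK\log^2(1+G_0/\epsilon)$. For any $Q$ and all sufficiently large $D$, the least number of rounds that guarantees $\EE\|\nabla f(\widehat\wb)\|^2\le\epsilon^2$ under Assumptions~\ref{as:det}--\ref{as:var} is
\begin{equation}
S_\epsilon\left[\Sigma+\Sigma^{2/3}(Q\nu)^{1/3}+\frac{Q\nu}{K}\right],
\end{equation}
up to factors depending only on $N$. If $\sigma_l=0$, the same holds for $K\le\nu\le K^2/32$.
\end{corollary}
\begin{proof}
Here $V\le2\nu$, $\Gamma\lesssim\nu/K$, and the last term of \eqref{eq:upper} is $\cO(S_\epsilon Q\nu/K)$. Compare \eqref{eq:upper} with \eqref{eq:lower} for $\sigma_n^2=\nu/N$.
\end{proof}

\section{Comparison and Limitations}
Table~\ref{tab} compares the guarantees. Unlike \eqref{eq:old}, the leading term of \eqref{eq:rate} does not involve the gradient bound, the compression ratio, the codebook size or the detection error.

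\begin{table}[ht]
\centering
\caption{Nonconvex guarantees with a compressed or noisy uplink}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Result&Aggregation&Global gradient bound&Effect of detection errors\\\hline
\cite{EF21M,SCAFCOM}&exact&not needed&not covered\\\hline
\cite[Theorem~1]{MD}&implicitly unbiased&needed&$T^{-1/2}$\\\hline
\cite[Proposition~4.1]{NCAir}&unbiased&needed&$T^{-1/2}$\\\hline
Corollary~\ref{cor:rate}&unknown bias&not needed&$T^{-3/5}$, or $T^{-1}$ if $\sigma_l=0$\\\hline
\end{tabular}
\end{table}

For an unbiased detector and a short horizon, \eqref{eq:old} may be smaller than \eqref{eq:rate}. Our routine also yields a bound of that older type. Suppose the stochastic gradients are bounded by $G\ge\epsilon$. At every step, use $\max\{1,\lceil\sigma_l^2/(Kr^2)\rceil\}$ samples and apply $\mathsf{Agg}(G,r)$ to the $\vb_k^s$ themselves. The gradient error is then at most $2r$ in RMS, so the descent argument of Appendix~\ref{app:upper} gives
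\[
T\lesssim S_\epsilon\left[\Sigma+Q\log^2(1+G/\epsilon)+QVG^2/(K\epsilon)^2\right].
\]
The last term corresponds to that of \eqref{eq:old}, with $QV$ in place of $C_0N\nu$, and it remains valid under bias.

Our guarantees concern a modified scheme, which Remark~\ref{rem:stall} shows to be necessary. We have not optimized the constants and report no experiments. The upper and lower bounds differ by a factor of up to $N$, and we do not claim an optimal dependence on $\nu$ outside Corollary~\ref{cor:opt}. The lower bound uses general unbiased gradient oracles and losses without a global gradient bound.

\section{Conclusions}
A detector in an unsourced system sees counts but not identities, and we used this fact to cancel its bias without knowing it. Every such detector that beats a blind guess supports FEEL with the leading rate of error-free training. For a fixed codebook size and a wide range of detection errors, we determined the lower-order terms up to constants. Partial participation and the exact dependence on the codebook size remain open.

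\appendices
\section{Proof of Proposition~\ref{prop:probe}}\label{app:probe}
We condition on $\cF_t$ throughout. The other blocks are independent of all draws in the block under study. Averaging \eqref{eq:det} over them shows that, given the draws and coins of this block, $\widehat\xb$ has MSE at most $\nu$ and mean $\phi(\xb)$. Here $\phi$ is a fixed map with $\|\phi(\xb)-\xb\|\le\sqrt\nu$.

\textbf{The case $\nu\le K^2/32$:} Let $X$ be the number of devices that send codeword~1. Then $\EE(Y-X)^2\le\nu/2$. Given the draws and coins, $Y$ has mean $g(X)$ for a fixed function $g$ with $|g(i)-i|\le\sqrt{\nu/2}\le K/8$.

Bayes' classical identity $\int_0^1\binom li\theta^i(1-\theta)^{l-i}d\theta=1/(l+1)$ gives the law of $X$ in each column of the table. It is uniform on $\{0,\dots,n\}$, on $\{n,\dots,K\}$ and on $\{0,\dots,K\}$ in the first three columns, and $X=n$ in the fourth. Let $A_1,\dots,A_4$ be the corresponding means of $g(X)$. The first two sets cover the third and overlap only at $n$, so
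\[
(n+1)A_1+(K-n+1)A_2=(K+1)A_3+A_4.
\]
Consequently,
\[
(2K+4)\EE[\varsigma Y]=(m+1)A_1+(K-m+1)A_2-(K+1)A_3-A_4=(n-m)(A_2-A_1).
\]
Direct calculation also gives
\[
(2K+4)\EE[\varsigma\mu]=(m+1)\frac m2+(K-m+1)\frac{K+m}2-(K+1)\frac K2-m=0.
\]
Thus $\EE Z=\gamma(n-m)$ with $\gamma=2(A_2-A_1)/K$. Since $A_2-A_1\ge K/2-2K/8$, we have $\gamma\ge1/2$.

Given $(a_0,a_1)$, the variable $X-\mu$ has mean $(a_1-a_0)(n-m)$ and variance at most $K/4$. As $4(K+2)/K\le8$,
\[
\EE Z^2\le128\left(\nu/2+K/4+(n-m)^2\right),
\]
which proves \eqref{eq:probe}.

\textbf{The case $K^2/32<\nu<\nu_*$:} Bernstein's inequality states that a polynomial $p$ of degree at most $K$ satisfies $|p'(a)|\le K\max_{[0,1]}|p|/\sqrt{a(1-a)}$ on $(0,1)$. Hence the right side of \eqref{eq:lambda} is at most $\pi K\max_{[0,1]^2}|P|$ in absolute value. The Hahn--Banach and Riesz representation theorems give $\lambda_0$ and $\lambda_1$. We have $\|\lambda\|\le\pi K^2$, and $\lambda\ne0$ because $\int(a_1-a_0)d\lambda=K$.

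Let $H(p_1,\dots,p_K)$ be the mean of $Y$, averaged over $i_1,i_2$, when device $k$ sends $i_1$ with probability $p_k$. This function is symmetric and affine in each variable. The mean of $Y$ given $(a_0,a_1)$ is $P(a_0,a_1)=H(a_{b_1},\dots,a_{b_K})$. All partial derivatives of $H$ agree on the diagonal, so
\[
\frac{\partial P}{\partial a_1}(a,a)=\frac nK\,\frac d{da}P(a,a),\qquad\frac{\partial P}{\partial a_0}(a,a)=\frac{K-n}K\,\frac d{da}P(a,a).
\]
By \eqref{eq:lambda}, $\int P\,d\lambda=(n-m)(P(1,1)-P(0,0))$. Exchanging $i_1$ and $i_2$ shows that $P(0,0)=-P(1,1)$. With $\eb_i$ the standard basis of $\RR^N$,
\[
P(1,1)=\frac1N\sum_{i=1}^N\left\langle\eb_i-\frac{\mathbf1}N,\phi(K\eb_i)\right\rangle\ge K\left(1-\frac1N\right)-\sqrt{\nu\left(1-\frac1N\right)}=K\left(1-\frac1N\right)\delta\ge\frac{K\delta}2.
\]
Therefore $\EE Z=\gamma(n-m)$ with $\gamma=2P(1,1)/(K\delta)\ge1$. Finally, $\EE Y^2\le2K^2+4\nu\le6K^2$, so $\EE Z^2\le6\pi^2K^4/\delta^2\le128V$. \hfill$\blacksquare$

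\section{Proof of Proposition~\ref{prop:agg}}\label{app:agg}
\textbf{One run:} We claim that \eqref{eq:RM} maintains $\EE(n-m)^2\le u$, conditionally on the history at the start of the run. This holds initially. Projection onto $[0,K]$ does not increase $|n-m|$. By \eqref{eq:probe}, the MSE after an update is therefore at most
\[
(1-\beta)u+128\beta^2(u+V)=(1-\beta/2)u.
\]
The sequence of values $u$ is deterministic, and $u$ halves within $\cO(1+V/u)$ updates. Summing over the halvings, a run reaches $u\le\alpha^2$ in $\cO(\log(2K/\alpha)+V/\alpha^2)$ probes, for any $0<\alpha\le K$.

\textbf{Counting:} For $\alpha<1$, each of the $h$ runs costs $\cO(V)$ probes, since $V\ge K$. Let $i\ge1$ be an integer. Given the earlier runs, a run errs by at least $i-1/2$ with probability at most $(8i-4)^{-2}$. If the output $\hat n$ errs by at least $i$, then at least $h/2$ runs err in this way. This has probability at most $2^h(8i-4)^{-h}=(4i-2)^{-h}$. Hence
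\[
\EE(\hat n-n)^2\le\sum_{i\ge1}(2i-1)(4i-2)^{-h}\le2^{1-h}\le\alpha^2.
\]
For every $0<\alpha\le K$, it follows that $\mathsf{Count}(\alpha)$ has RMS error at most $\alpha$ and uses
\begin{equation}\label{eq:count}
\cO\left(\log(2K/\alpha)+V\log(1+\alpha^{-2})\right)
\end{equation}
probes.

\textbf{Vectors:} Since $y\ge2$ and $2^I\le4y$, we have $\alpha_i\le K$. By Minkowski's inequality, the average of one rescaled coefficient is estimated with RMS error at most
\[
2^{-I}+\sum_{i=1}^I2^{-i}\frac{\alpha_i}K\le\frac1{2y}+\frac{1+\sqrt2}{5y}\le\frac1y.
\]
There are $2W$ coefficients, each on an interval of length $2C_{\rm K}R/\sqrt{2W}$, and $\|\mathbf A\|\le1$. The RMS error of the vector is thus at most $2C_{\rm K}R/y=\alpha$.

By \eqref{eq:count}, the number of probes per coefficient is of order at most
\[
I\log(10y)+V\sum_{i\ge1}\log(1+v^22^{-i}),\qquad v=5y/K.
\]
The sum is at most $v^2$ when $v\le1$. When $v>1$, it has $\cO(\log2v)$ terms with $2^i\le v^2$, each of size $\cO(\log2v)$, and the other terms total $\cO(1)$. In both cases it is $\cO(\log^2(1+v))$. Since $\log(1+tx)\le t\log(1+x)$ for $t\ge1$, one coefficient needs $\cO(\psi(R/\alpha))$ probes. The coefficients form $2W/D=2Q$ groups, which gives the stated number of rounds. \hfill$\blacksquare$

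\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $\xib_k^s=\vb_k^s-\nabla F_k(\wb^s)$ and $\eb^s=\gb^s-\nabla f(\wb^s)$. Given the history before step $s$, the $\xib_k^s$ are independent and centered, and \eqref{eq:batch} gives
\begin{equation}\label{eq:xi}
\EE\|\xib_k^s\|^2\le\rho r^22^{-j(s)/2}.
\end{equation}
Consider the path $s,s',s'',\dots,0$. Its nodes have distinct levels, and the unclipped vectors in \eqref{eq:z} sum to $\vb_k^s$ along it. Thus $\eb^s=\mathbf R_1+\mathbf R_2+\mathbf R_3$. Here $\mathbf R_1=\frac1K\sum_k\xib_k^s$, while $\mathbf R_2$ is the sum of the averaged clipping errors on the path and $\mathbf R_3$ is the sum of the aggregation errors on the path.

\textbf{Bounding $\mathbf R_1$:} By \eqref{eq:xi} and $\rho\le K$, we have $\rms{\mathbf R_1}\le r$.

\textbf{Bounding $\mathbf R_2$:} For any node $s$, put $\zeta^s=\frac1K\sum_k(\|\xib_k^s\|-\rho r)_+$. Every step has length at most $r/\Lb$, so $\|\nabla F_k(\wb^s)-\nabla F_k(\wb^{s'})\|\le2^{j(s)}r$. The averaged clipping error therefore has norm at most $\zeta^s+\zeta^{s'}$ at a node $s\ge1$, and at most $\zeta^0$ at the root.

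By $(x-t)_+\le x^2/(4t)$ and \eqref{eq:xi}, the conditional mean of $\zeta^s$ is at most $r2^{-j(s)/2}/4$. By independence, its conditional variance is at most $\rho r^22^{-j(s)/2}/K$. Hence $\rms{\zeta^s}\le\frac54r2^{-j(s)/4}$. Each node of the path occurs at most twice, so
\[
\rms{\mathbf R_2}\le\frac52r\sum_{j\ge0}2^{-j/4}\le16r.
\]

\textbf{Bounding $\mathbf R_3$:} Since $\omega_j\le2$, every call of $\mathsf{Agg}$ has $\alpha\le R$. Proposition~\ref{prop:agg} and Minkowski's inequality give
\[
\rms{\mathbf R_3}\le r+r\sum_{j\ge0}\omega_j\le r+\frac{3r}{1-2^{-1/4}}\le20r.
\]

\textbf{Descent:} The three bounds give $\rms{\eb^s}\le37r$ for all $s$. By smoothness,
\[
f(\wb^{s+1})\le f(\wb^s)-\frac r{\Lb}\left(\|\gb^s\|-\|\eb^s\|\right)+\frac{r^2}{2\Lb}.
\]
Summing over $s$ and using $S\ge\Lb\Delta_0/r^2$, we obtain on every sample path
\[
\overline g:=\frac1S\sum_{s<S}\|\gb^s\|\le\frac32r+\frac1S\sum_{s<S}\|\eb^s\|.
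\]
Thus $\rms{\overline g}\le38.5r$. The choice of $\hat s$ ensures $\|\gb^{\hat s}\|\le2\overline g$ and $\EE\|\eb^{\hat s}\|^2\le\frac2S\sum_s\EE\|\eb^s\|^2$. Therefore
\[
\rms{\nabla f(\widehat\wb)}\le77r+37\sqrt2\,r\le130r=\epsilon.
\]

\textbf{Counting the rounds:} We have $S\lesssim S_\epsilon$. For $j<\log_2S$, exactly $S2^{-j-1}$ steps have level $j$. Sampling, including that at the root, therefore takes $\cO(S(1+K\Sigma/\rho))$ rounds.

The function $\psi$ is increasing, with $\psi(x+y)\le2\psi(x)+2\psi(y)$ and $\psi(tx)\le t^2\psi(x)$ for $t\ge1$. Aggregation at the root thus takes $\cO(Q\psi(\rho)+QV\log^2(1+G_0/\epsilon))$ rounds. The other calls take a number of rounds of order at most
\[
SQ\sum_{j\ge0}2^{-j}\left[\psi(2\rho/\omega_j)+\psi(2^j/\omega_j)\right].
\]
Since $\omega_j\ge2^{-j/4}$, the first part of the sum is at most $4\psi(\rho)\sum_j2^{-j/2}\lesssim\psi(\rho)$. For the second part, put $i=j-\log_2K$ and also use $\omega_j\ge2^{-|i|/4}$:
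\[
\sum_j2^{-j}\psi(2^j/\omega_j)\le\sum_j2^{-j}\log^2(1+2^{5j/4})+\frac VK\sum_j2^{-i}\log^2(1+2^{i+|i|/4})\lesssim1+\frac VK.
\]
Indeed, the terms of the last sum are at most $2^{i/2}$ for $i\le0$ and are $\cO((1+i)^22^{-i})$ for $i>0$.

\textbf{Combining the estimates:} Since $V\ge K$ and $\psi(\rho)\le\log^2(1+\rho)+V\rho^2/K^2$,
\[
T\lesssim S_\epsilon\left[\frac{K\Sigma}\rho+\frac{QV\rho^2}{K^2}+Q\log^2(1+\rho)+\frac{QV}K\right]+QV\log^2\left(1+\frac{G_0}\epsilon\right).
\]
If $1<\rho<K$, the first two terms in the bracket both equal $\Sigma^{2/3}(QV)^{1/3}$. If $\rho=K$, then $QV\le\Sigma$ and both are at most $\Sigma$. If $\rho=1$, then $K^3\Sigma\le QV$ and both are at most $QV/K^2$. The other two terms are $\cO(Q\Gamma)$, because $\rho\le K$ always and $\rho=1$ when $\sigma_l=0$. This proves \eqref{eq:upper}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
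Symbols introduced in this appendix are local to it. We take $\wb^0=\mathbf0$.

For part (a), let the detector always output $(K/N)\mathbf1$. Its squared error is $\|\xb_d\|^2-K^2/N\le\nu_*$, and the law of $\widehat\wb$ does not depend on the losses. Let all losses equal $\frac{\Lb}2\|\wb-\wb_*\|^2$, or let all equal $\frac{\Lb}2\|\wb+\wb_*\|^2$, where $\frac{\Lb}2\|\wb_*\|^2=\Delta_0$. The average of $\EE\|\nabla f(\widehat\wb)\|^2$ over the two instances is at least $\Lb^2\|\wb_*\|^2=2\Lb\Delta_0$.

For part (b), we divide a chain of hidden directions between two groups of devices. Each group can advance only after it has received information of order $W$ about the latest direction of the other group.

\textbf{The hard function:} Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $0<\tau\le1/16$ be chosen below. Consider the continuous function equal to $y$ for $y\le2\tau$, to $4\tau-y$ on $[2\tau,\frac12+2\tau]$, and to $y-1$ afterwards. Let $\varphi$ be its convolution with a smooth even probability density supported on $[-\tau,\tau]$, and put $\Phi(y)=\int_0^y(t-\varphi(t))dt$. Then
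\begin{equation}\label{eq:phi}
\Phi=0\text{ on }(-\infty,\tau],\quad0\le\Phi'\le1,\quad|\varphi'|\le1,\quad\varphi\le2\tau\text{ on }(-\infty,\tfrac12],\quad\varphi(\tfrac12)\le-\tfrac14.
\end{equation}

Let $\ub_1,\dots,\ub_J\in\RR^W$ be orthonormal. For $\vb\in\RR^W$, write $y_j=\langle\ub_j,\vb\rangle$, and let $\iota(\vb)$ be the least $j$ with $y_j<1/2$, or $\infty$ if there is none. For $0\le i\le J$ and $q\in\{0,1\}$, let $\mathcal J_i^q=\{j\in[i]:j\equiv q\bmod2\}$ and define
\begin{align*}
\bb_i(\vb)&=\vb-\sum_{j\le i}\Phi'(y_j)\ub_j,&H_i^q(\vb)&=\chi(\|\vb\|^2/R^2)\sum_{j\in\mathcal J_i^q}\Phi(y_j),\\
E_i^q(\vb)&=\chi(100\|\bb_i(\vb)\|^2)\sum_{j\in\mathcal J_i^q}\mathbf1\{\iota(\vb)=j\}\,y_j,&h_i^q(\vb)&=\tfrac14\|\vb\|^2-H_i^q(\vb)-3\tau E_i^q(\vb).
\end{align*}
These depend on $\ub_1,\dots,\ub_i$ only. We call $E_i^q$ the gate term, and we put $h=h_J^0+h_J^1$.

For $j\le i$ we have $\langle\bb_i,\ub_j\rangle=\varphi(y_j)$. Where $\|\bb_i\|<1/4$, no $y_j$ with $j\le i$ equals $1/2$. The indicators are thus locally constant there, and the selected $y_j$ lies in $(-1/4,1/2)$. The gate term vanishes where $\|\bb_i\|\ge1/5$, so it is smooth. The gradient of $\|\bb_i\|^2$ has norm at most $2\|\bb_i\|$, and its Hessian has eigenvalues $2$ and $2\varphi'(y_j)^2+2\varphi(y_j)\varphi''(y_j)$. Hence $\|\nabla E_i^q\|\le C_1$ with $C_1$ independent of $\tau$, and $\|\nabla^2E_i^q\|$ is bounded in terms of $\tau$ alone. We fix $\tau\le1/16$ so that $(6C_1+1)\tau\le1/10$.

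The sum in $H_i^q$ lies in $[0,\sqrt J\|\vb\|]$. Its gradient and Hessian have norms at most $\sqrt J$ and $2$. The radial cutoff vanishes for $\|\vb\|\ge2R$, and its gradient and Hessian are $\cO(1/R)$ and $\cO(1/R^2)$. So $\|\nabla H_i^q\|\le C_2\sqrt J$ with $C_2$ independent of $R$, and $\|\nabla^2H_i^q\|\lesssim1+\sqrt J/R$. We fix $R=(2C_2+2)\sqrt J$. All $h_i^q$ are then $\ell$-smooth for an absolute constant $\ell\ge1$. Moreover $h(\mathbf0)=0$, $h\ge\frac12\|\vb\|^2-\sqrt J\|\vb\|-\frac32\tau\ge-J$, and $\|\nabla h_J^q(\mathbf0)\|\le3\tau$.

We claim that
\begin{equation}\label{eq:end}
\|\nabla h(\vb)\|<\tau\quad\Longrightarrow\quad\|\vb\|<R\ \text{ and }\ y_J\ge1/2.
\end{equation}
If $\|\vb\|\ge R$, then $\|\bb_J\|\ge R-\sqrt J\ge1$. The gate terms vanish near $\vb$, and $\|\nabla h\|\ge R-2C_2\sqrt J\ge2$. If $\|\vb\|<R$, then $\nabla h=\bb_J-3\tau\nabla(E_J^0+E_J^1)$. This has norm at least $1/10-6\tau C_1\ge\tau$ when $\|\bb_J\|\ge1/10$. When $\|\bb_J\|<1/10$ and $\iota(\vb)=j\le J$, we have $\langle\nabla h,\ub_j\rangle=\varphi(y_j)-3\tau\le-\tau$. The only remaining case has $\iota(\vb)=\infty$, which proves \eqref{eq:end}.

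\textbf{The oracle and the scaling:} Let $i(\vb)$ be the largest $j$ with $y_j\ge\tau$, or $1$ if there is none. With a coin $z\sim\mathrm{Bernoulli}(p)$, group $q$ receives
\begin{equation}\label{eq:oracle}
\nabla h^q_{i(\vb)-1}(\vb)+\frac zp\left(\nabla h_J^q(\vb)-\nabla h^q_{i(\vb)-1}(\vb)\right).
\end{equation}
This is unbiased for $\nabla h_J^q(\vb)$. The bracket involves two gate terms and at most one term $\chi(\|\vb\|^2/R^2)\Phi(y_j)$. Its norm is thus at most an absolute constant $C_3$, and the variance is at most $C_3^2(1-p)/p$.

Take two disjoint groups of $\kappa$ devices each, where $1\le\kappa\le K/2$. Set
\[
\lambda=\frac{2\epsilon K\ell}{\kappa\tau\Lb},\qquad J=\left\lfloor\frac{\tau^2\kappa S_\epsilon}{4\ell K}\right\rfloor,\qquad\frac1p=1+\left(\frac{\kappa\tau\sigma_l}{2C_3K\epsilon}\right)^2.
\]
Devices in group $q$ have $F_k(\wb)=(\Lb\lambda^2/\ell)h_J^q(\wb/\lambda)$, with the oracle \eqref{eq:oracle} multiplied by $\Lb\lambda/\ell$. The other devices have $F_k=0$ and exact gradients. Each loss is $\Lb$-smooth, the gap is at most $2\epsilon\lambda J/\tau\le\Delta_0$, the initial gradients are at most $6K\epsilon$, and the variance is at most $\sigma_l^2$. Also $\nabla f(\wb)=(2\epsilon/\tau)\nabla h(\wb/\lambda)$. The hypotheses give $2\le J\le S_\epsilon\le W/2$ and $J-1\ge c\kappa S_\epsilon/K$.

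We draw the orthonormal system uniformly at random and describe all points by $\vb=\wb/\lambda$. We use the spherical cap bound \cite[Lemma~2.2]{Ball}: if $\ub$ is uniform on the unit sphere of $\RR^d$ and $\|\mathbf a\|\le1$, then $\Pr\{\langle\ub,\mathbf a\rangle\ge t\}\le e^{-dt^2/2}$ for $t>0$.

\textbf{An ideal run:} We may assume that each device makes exactly $T_l$ queries per round. List the queries round by round and, within a round, device by device. Together with the output, there are $M$ points.

The ideal run uses the same randomness as the real one. It maintains a stage $j$, starts with $j=1$, and stops if it reaches stage $J$. In stage $j$, the devices of group $j\bmod2$ are \emph{leaders}, and those of the other group are \emph{followers}. Let $\mathbf P_j$ project onto the orthogonal complement of $\ub_1,\dots,\ub_{j-1}$. A query of a follower is a \emph{hit} if
\[
y_j\ge\tau\quad\text{and}\quad\|\mathbf P_j\vb\|\le2.
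\]
A hit raises the stage by one and is then handled in the new stage, where its sender is a leader. A query handled in stage $j$ is answered by \eqref{eq:oracle} with two changes. The index $i(\vb)$ is computed from $y_1,\dots,y_j$ only. The function $h_J^q$ is replaced by $h_j^q$ for a leader and by $h_{j-1}^q$ for a follower. Thus the run does not use $\ub_i$ before stage $i$.

Call a query or output in stage $j$ \emph{lucky} if $\|\vb\|\le2R$ and $y_i\ge\tau$ for some $i>j$. Given $\ub_1,\dots,\ub_{i-1}$ and all randomness other than the directions, the points handled before stage $i$ are fixed. The vector $\ub_i$ is uniform on the unit sphere of a space of dimension at least $W/2$. Since $R^2\lesssim J$, the hypothesis on $W$ gives
\begin{equation}\label{eq:luck}
\Pr\{\text{some point is lucky}\}\le JM\exp\left(-\frac{\tau^2W}{16R^2}\right)\le\frac14.
\end{equation}

A query that is not lucky receives its real answer. If $\|\vb\|>2R$, every $h_i^q$ equals $\|\vb\|^2/4$ near $\vb$. Otherwise $y_i<\tau$ for all $i>j$. Then $i(\vb)\le j$, and near $\vb$ we have $\bb_J=\bb_j$ and $\iota\le j+1$. There are three cases.
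\begin{itemize}
\item For a leader, the index $j+1$ belongs to the other group, so $h_J^q=h_j^q$ near $\vb$.
\item For a follower with $y_j<\tau$, the same argument with $j-1$ in place of $j$ gives $h_J^q=h_{j-1}^q$ near $\vb$.
\item For a follower with $y_j\ge\tau$, the query is not a hit, so $\|\mathbf P_j\vb\|>2$. Both $\|\bb_{j-1}\|$ and $\|\bb_j\|$ exceed $1$, and both gate terms vanish near $\vb$. Since also $H_J^q=H_{j-1}^q$ there, we again have $h_J^q=h_{j-1}^q$.
\end{itemize}
Suppose that the ideal run has no lucky point and does not reach stage $J$. It then coincides with the real run, and \eqref{eq:end} gives $\|\nabla f(\widehat\wb)\|\ge2\epsilon$.

\textbf{Bounding the length of a stage:} Fix an integer $U\ge0$ and define
\[
\mathcal I(x)=\min\left\{N\log(x+1),\frac{x^2}{2\sigma_n^2}\right\},\qquad\Lambda_*=\min\left\{\kappa,\lfloor16\kappa T_lp(U+1)\rfloor\right\},\qquad c_0=\frac{\tau^2}{1024}.
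\]
A stage that starts in round $t$ is \emph{short} if a hit ends it by round $t+U$. We show that each stage $j<J$ is short with probability at most $1/8$, provided that
\begin{equation}\label{eq:cond}
U\,\mathcal I(\Lambda_*)\le c_0Q.
\end{equation}

Condition on $\ub_1,\dots,\ub_{j-1}$, on the internal randomness of the scheme, and on the run up to the start of stage $j$, before any query is answered in that stage. The unused coins are still independent. Call a leader \emph{informed} if one of its coins equals $1$ between that moment and the end of round $t+U$. The number $\Lambda$ of informed leaders is at most $\kappa$ and has mean at most $\kappa T_lp(U+1)$. So $\Lambda\le\Lambda_*$ with probability at least $15/16$. Condition further on all coins, and suppose that $\Lambda\le\Lambda_*$. The vector $\ub_j$ is still uniform on the unit sphere of the range of $\mathbf P_j$.

Freeze the stage at $j$ until the end of round $\min\{t+U,T\}$. This changes nothing before the first hit. Let $\Pi$ record, in chronological order, the bit $\mathbf1\{y_j\ge\tau\}$ of every query in this period and the detector outputs of its rounds before $t+U$.

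For a device that is not an informed leader, each answer is determined by the query, its bit and the conditioning. By induction, the queries and transmissions of all such devices are determined by the preceding part of $\Pi$. Given that part, the count vector of a block is a known vector plus the count vector of $\Lambda$ devices. The latter takes at most $(\Lambda+1)^N$ values and has norm at most $\Lambda$. By the entropy bound and the Gaussian capacity bound, the block carries at most $\mathcal I(\Lambda)$ nats about $\ub_j$. The chain rule for mutual information and \eqref{eq:cond} give
\[
I(\ub_j;\Pi)\le M\log2+UD\,\mathcal I(\Lambda_*)\le M\log2+c_0W.
\]
The queries of the followers are functions of $\Pi$. If $\ub_j$ and $\Pi$ were independent, the cap bound would limit the probability of a hit to $Me^{-\tau^2W/16}\le e^{-\tau^2W/32}$. Data processing for relative entropy, applied to the indicator of a hit, now yields
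\[
\Pr\{\text{hit}\}\le\frac{I(\ub_j;\Pi)+\log2}{\tau^2W/32}\le\frac{2c_0W}{\tau^2W/32}=\frac1{16},
\]
where we used $W\ge CM$. Adding the probability that $\Lambda>\Lambda_*$ gives the bound $1/8$.

\textbf{Combining the estimates:} By Markov's inequality, the probability of at least $(J-1)/2$ short stages is at most $1/4$. Reaching stage $J$ with fewer short stages takes more than $(J-1)(U+1)/2$ rounds. If $T\le(J-1)(U+1)/2$, then by \eqref{eq:luck} we have $\|\nabla f(\widehat\wb)\|\ge2\epsilon$ with probability at least $1/2$. Some fixed orthonormal system then gives $\EE\|\nabla f(\widehat\wb)\|^2\ge2\epsilon^2$. A successful scheme must therefore have
\begin{equation}\label{eq:master}
T\ge c\,\frac{\kappa S_\epsilon}K\,(U+1)
\end{equation}
for every pair $(\kappa,U)$ that satisfies \eqref{eq:cond}.

We take $U=\lfloor x\rfloor$, so that $U+1\ge x$. Condition \eqref{eq:cond} is trivial for $U=0$. For $U\ge1$, $\kappa=\lfloor K/2\rfloor\ge K/3$ and $\sigma_l>0$, the choice of $p$ gives $\Lambda_*\le C_4U/\Sigma$ with an absolute constant $C_4$. The following four choices satisfy \eqref{eq:cond}; the last two are needed only when $\sigma_l>0$.
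\begin{enumerate}
\item $\kappa=1$ and $x=c_0Q\sigma_n^2$, since $\mathcal I(\Lambda_*)\le1/(2\sigma_n^2)$.
\item $\kappa=\lfloor K/2\rfloor$ and $x=c_0Q/(N\log K)$, since $\mathcal I(\Lambda_*)\le N\log K$.
\item $\kappa=\lfloor K/2\rfloor$ and $x=\Sigma/(2C_4)$, since $\Lambda_*=0$ when $U\ge1$.
\item $\kappa=\lfloor K/2\rfloor$ and $x=(c_0Q\sigma_n^2\Sigma^2/C_4^2)^{1/3}$, since $U\mathcal I(\Lambda_*)\le C_4^2U^3/(2\Sigma^2\sigma_n^2)$.
\end{enumerate}
Averaging the four resulting instances of \eqref{eq:master} proves \eqref{eq:lower}. \hfill$\blacksquare$

\end{document}
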